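Claude

*Autonomous unpublished manuscript*

REVERSE ACCUMULATION AND NORMWISE ROUNDING ERROR BOUNDS: A FOURTH ROOT LAW

**Abstract**

One reverse sweep gives the worst case first order rounding error of a scalar. Error bounds for a fixed point of $y := \Phi(y,u)$ need the same quantity for a vector with $q$ components. We determine how closely it can be bounded, with probability 2/3, by a procedure which sees only the adjoints from $k$ exact, adaptively chosen reverse sweeps, where $5 \le k \le q$.

In the Euclidean norm the least possible overestimation factor has order $(q/k)^{1/4}$. In the maximum norm it has order $(q/k)^{3/4}$, to within a factor $(\log q)^{3/2}$. The upper bounds hold for computational graphs of every size. We count sweeps only, but for five sweeps an explicit formula, computable in linear time, attains the optimal Euclidean order.

If tangent sweeps are also allowed, then $O(\log^2 q)$ sweeps reduce the Euclidean factor to $O((\log q)^{1/4})$.

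**1. Introduction.** Reverse accumulation finds the sensitivity of a scalar result to every intermediate value, for a small multiple of the cost of computing that result. Weighting these sensitivities by the local rounding errors gives the worst case error to first order [9][14].

The paper [4] extends reverse accumulation to programs containing an attractive fixed point iteration $y := \Phi(y,u)$ with $y \in R^q$. Its error bounds for function values and gradients [4, Lemmas 4.3 and 5.1] depend on the norm of the *true* residual $\Phi(y,u)-y$ at the last iterate. Algorithm 4.4 of [4] estimates an upper bound for this norm with one more reverse sweep, by treating the norm as a scalar result. This works while the computed residual dominates the rounding error. Once the iteration has converged to machine accuracy it can fail by an arbitrary factor. We ask how well any procedure based on reverse sweeps can do in its place.

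The quantity needed is the $\infty \to 2$ or $\infty \to \infty$ norm of a $q \times N$ matrix $J$, where $N$ counts the operations in $\Phi$. A reverse sweep multiplies $J$ by a row vector. The estimator of [8] needs products on both sides of $J$, and supplies only lower bounds. Cauchy sampling [11] needs products on the other side. Random seeds are used to estimate Euclidean and spectral norms in [3][6][10]. Applied to our problem, projection onto $k$ random seeds overestimates by a factor of order $(q/k)^{1/2}$.

The closest results concern non-adaptive linear sketches. The spectral norm of a $q \times q$ matrix can be approximated within a factor $F$ from order $q^2/F^4$ linear measurements, and no fewer [2][13]. Other induced norms are studied in that model in [12]. Our Euclidean lower bound adapts the spiked Gaussian example used for the spectral norm. The matching upper bound does not follow from the spectral case, since passing between the two norms can lose a factor $\sqrt N$. This upper bound and the lower bound for the maximum norm are our main contributions. For linear systems, a separation between one-sided and two-sided products is proved in [5].

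In the next section we state the problem and show that all its instances arise from fixed point constructors. In section 3 we give a five sweep algorithm. Sections 4 and 5 contain the upper and lower bounds for the two norms used in [4]. In section 6 we show that tangent sweeps remove the polynomial loss, and the final section lists what remains open.

**2. The Residual Problem.** Fix $y$ and $u$. Let $v_1,\dots,v_N$ be the nodes of the graph for $\Phi(y,u)$, and let $\delta_i$ bound the rounding error committed at $v_i$. Let $J$ be the matrix with columns $j_i = \delta_i\,\partial\Phi/\partial v_i$. If $d$ is the computed residual, then to first order the true residual is $d+Js$ for some $s \in [-1,1]^N$. Put

$$e_p(J) = \max\{\|Js\|_p : s \in [-1,1]^N\}.$$

The largest value of $\|d+Js\|_p$ lies between $\max(\|d\|_p, e_p)$ and $\|d\|_p+e_p$. If $\Phi$ contracts by a factor $\tau<1$ in this norm, with fixed point $y_*$, then any $\hat e \ge e_p$ gives the first order bound

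$$\|y-y_*\|_p \le \frac{\|d\|_p+\hat e}{1-\tau}.$$

Weighted norms are covered by scaling the rows of $J$.

A *reverse sweep* takes a row vector $\zeta$, the *seed*, and returns $\zeta J$. A *tangent sweep* takes a column vector $s$ and returns $Js$. We treat sweeps as exact.

**Definition 2.1** $F_p(q,k)$ is the infimum of the numbers $F \ge 1$ for which some randomized procedure has the following property. For every $N$ and every real $q \times N$ matrix $J$, it accesses $J$ only through at most $k$ reverse sweeps, and with probability at least $2/3$ it returns $\hat e$ with

$$e_p(J) \le \hat e \le F\,e_p(J).$$

Each seed may depend on the earlier answers.

Taking the median of $O(\log(1/\beta))$ runs reduces the failure probability to $\beta$. Randomization is essential. If a deterministic procedure uses fewer than $q$ seeds on $J=0$, then it cannot distinguish $0$ from an arbitrarily large matrix whose columns are orthogonal to those seeds.

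In the next two examples we use binary arithmetic, rounded to nearest, with unit roundoff $\epsilon$.

**Example 2.2** Let

$$\Phi(y,u) = \left(\tfrac12 y_1+u_1,\ \ \tfrac12 y_2+\left((u_2+\tfrac32)-\tfrac32\right)\right), \qquad y=0, \qquad u=(\epsilon^2,\epsilon/2).$$

The computed residual is $(\epsilon^2,0)$, where the Euclidean norm has gradient $(1,0)$. Every node of the second component therefore has adjoint zero, and Algorithm 4.4 of [4] returns $\epsilon^2(1+O(\epsilon))$. The true residual is $(\epsilon^2,\epsilon/2)$.

**Example 2.3** Given any $J$, put $A=J/\epsilon$ and

$$\Phi(y,u) = \tfrac12 y+Av, \qquad v_i=(u_i+\tfrac32)-\tfrac32,$$

with $Av$ evaluated row by row. Take $y=0$ and $|u_i|<\epsilon$. The computed $v$ is zero, so the computed iteration is stationary. Only the $N$ additions $u_i+\frac32$ are inexact, and taking $\delta_i=\epsilon$ for these gives the matrix $J$. The true residual is $Ju/\epsilon$, and $y_*$ is twice this.

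In a sweep with seed $\zeta$, every product and partial sum in row $b$ has adjoint $\zeta_b$. The adjoints of the whole graph thus reveal only $\zeta J$. So our lower bounds apply to the worst case error of an affine constructor's fixed point, for any procedure which learns about $A$ only through adjoints.

From now on $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. A Gaussian vector or matrix has independent standard normal entries. The letters $c,C$ denote positive absolute constants. We write $e=e_2(J)$ and

$$h(\zeta) = \sum_i |\zeta j_i|, \qquad \text{so that} \qquad e=\max_{\|\zeta\|=1} h(\zeta).$$

In proving upper bounds we discard zero columns, which a Gaussian seed identifies almost surely, and assume $e>0$.

**3. A Five Sweep Algorithm.** We begin with three standard facts connected with the little Grothendieck inequality [15][16].

**Lemma 3.1** (a) For any matrix $X$ with $q$ columns, $\sum_i \|Xj_i\| \le \sqrt{\pi/2}\,\|X\|_F\,e$.

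(b) If $a_i$ are random column vectors, possibly dependent, with $\mathbb E\|a_i\|^2 \le 1$, then $\mathbb E\|\sum_i a_i j_i^T\|_F^2 \le (\pi/2)e^2$.

(c) If $w_i>0$, $W=\sum_i w_i$ and $S=\sum_i j_i j_i^T/w_i$, then $e^2 \le W\|S\|$.

Proof: For a Gaussian row $g$ we have $\sum_i\|Xj_i\| = \sqrt{\pi/2}\;\mathbb E\,h(gX)$. Since $h(gX) \le e\|gX\|$ and $\mathbb E\|gX\| \le \|X\|_F$, part (a) follows.

The left side of (b) depends only on the Gram matrix $(\mathbb E\,a_i^Ta_l)$, so we may take the $a_i$ to be deterministic vectors of length at most 1. For $X=\sum_i a_ij_i^T$ we then have $\|X\|_F^2=\sum_i a_i^TXj_i \le \sum_i\|Xj_i\|$, and (a) applies.

Finally $h(\zeta)^2 \le W\,\zeta S\zeta^T$ by the Cauchy–Schwarz inequality, which gives (c).

QED.

We use three sweeps to choose the weights in (c) and two to test $S$.

**Algorithm 3.2** Choose a safety factor $K$.

Step 1. Make five reverse sweeps with independent Gaussian seeds $\zeta_1,\dots,\zeta_5$, and write $x_{li}=\zeta_l j_i$.

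Step 2. For each node set $w_i=(x_{1i}^2+x_{2i}^2+x_{3i}^2)^{1/2}$.

Step 3. Return

$$\hat e = K\left(\sum_i w_i\right)^{1/2}\left|\sum_i \frac{x_{4i}\,x_{5i}}{w_i}\right|^{1/2}.$$

**Theorem 3.3** Algorithm 3.2 satisfies

$$\mathbb P(\hat e<e) \le 2/K, \qquad \mathbb E\,\hat e \le 1.65\,K q^{1/4} e.$$

In particular $F_2(q,5) \le 120\,q^{1/4}$.

Proof: With $W,S$ as in Lemma 3.1(c), we have $\hat e^2=K^2W|B|$ where $B=\zeta_4S\zeta_5^T$. Given $S$, we have $|B|=|\xi|\,\|S\zeta_5^T\| \ge |\xi\xi'|\,\|S\|$, where $\xi,\xi'$ are standard normal and $\xi'$ is the component of $\zeta_5$ along a leading eigenvector. Thus $\hat e<e$ forces $|\xi|<1/K$ or $|\xi'|<1/K$. This proves the first inequality.

By Lemma 3.1(a), $\mathbb E\,W \le \sqrt{3\pi q/2}\;e$. The variable $w_i^2/\|j_i\|^2$ is chi-squared with three degrees of freedom, so its reciprocal has mean 1. Lemma 3.1(b) with $a_i=j_i/w_i$ now gives

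$$\mathbb E\,B^2=\mathbb E\|S\|_F^2 \le (\pi/2)e^2.$$

Hence $\mathbb E\,\hat e \le K(\mathbb E\,W\cdot\mathbb E|B|)^{1/2} \le K(\sqrt3\,\pi/2)^{1/2}q^{1/4}e$. For the last assertion take $K=12$ and use Markov's inequality.

QED.

**4. The Euclidean Norm.** Let the seeds be the rows of a $k \times q$ Gaussian matrix $\Gamma$. The answers determine

$$R=\max_{\|\theta\|=1} h(\theta\Gamma), \qquad r=\min_{\|\theta\|=1} h(\theta\Gamma).$$

These are the circumradius and inradius of the projected error set $\Gamma J[-1,1]^N$. The Chevet–Gordon inequalities [7] state that, for a seminorm $h$ with maximum $e$ on the unit sphere and a Gaussian row $g$,

$$\mathbb E\,h(g)-e\sqrt k \ \le\ \mathbb E\,r \ \le\ \mathbb E\,R \ \le\ \mathbb E\,h(g)+e\sqrt k. \tag{1}$$

The usual projection estimate is $R/\sqrt k$. It loses a factor $(q/k)^{1/2}$ because $\mathbb E\,h(g)$ can have order $e\sqrt q$. We use $((R^2-r^2)/k)^{1/2}$ instead. To justify this we must show that the projected set cannot be too round, and here we use the fact that $h$ is a sum of absolute values.

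**Lemma 4.1** Let $\nu$ be a unit row with $h(\nu)=e$, let $g$ be standard Gaussian in $\nu^\perp$, and let $t \ge 1$. Put

$$D=\tfrac12\left(h(g+t\nu)+h(g-t\nu)\right)-h(g).$$

Then $D \ge 0$, and with probability at least $1/200$ we have $D\,(D+h(g)) \ge c\,t^2e^2$.

Proof: Put $x_i=gj_i$ and $b_i=t|\nu j_i|$. Let $\sigma_i$ be the standard deviation of $x_i$, and let $\sigma=\sum_i\sigma_i$. Then $\sum_i b_i=te$ and

$$D=\sum_i (b_i-|x_i|)_+, \qquad D+h(g)=\sum_i\max(b_i,|x_i|) \ge te.$$

Let $\omega=te/(2(te+\sigma))$, and let $I$ consist of those $i$ with $b_i>0$ and $b_i \ge \omega(b_i+\sigma_i)$. The other $b_i$ sum to at most $te/2$. For $i \in I$, the normal density gives

$$\alpha_i := \mathbb P(|x_i| \le b_i/2) \ \ge\ \frac{b_i}{5(b_i+\sigma_i)} \ \ge\ \frac\omega5.$$

Define

$$Q=\sum_{i\in I}\frac{b_i}{\alpha_i}\,\mathbf 1\{|x_i| \le b_i/2\}.$$

Then $D \ge \omega Q/10$ and $te/2 \le \mathbb E\,Q \le te$.

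We claim that $\mathbb E[Q \mid x_i] \le 17te$ for each $i$. This is clear if $\sigma_i=0$. Otherwise call $l$ *near* if $\sigma_l>0$ and the correlation of $x_l$ with $x_i$ has modulus at least $1/2$. Let $n$ be the unit row along the projection of $j_i^T$ onto $\nu^\perp$. For near $l$ we have $\sigma_l \le 2|nj_l|$, so these $\sigma_l$ sum to at most $2h(n) \le 2e$. Since $b_l/\alpha_l \le 5(b_l+\sigma_l)$, the near terms of $Q$ total at most $5te+10e \le 15te$.

For any other $l$, the conditional law of $x_l$ is normal with standard deviation at least $\sigma_l/2$. The conditional probability that $|x_l| \le b_l/2$ is therefore at most $2\alpha_l$. These terms contribute at most $2te$, which proves the claim.

It follows that $\mathbb E\,Q^2 \le 17te\,\mathbb E\,Q \le 34(\mathbb E\,Q)^2$. By the Paley–Zygmund inequality, with probability at least $1/136$ we have $Q \ge te/4$, and so

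$$D \ge \frac{t^2e^2}{80(te+\sigma)}.$$

Next, the sum of the $\sigma_i$ for which $|x_i|<\sigma_i/1000$ has mean at most $\sigma/1000$. Except with probability $1/500$ it is at most $\sigma/2$. In that case $h(g) \ge \sigma/2000$, and hence $D+h(g) \ge (te+\sigma)/2001$. Multiply the two bounds, and note that $1/136-1/500>1/200$.

QED.

**Theorem 4.2** For $5 \le k \le q$ we have $F_2(q,k) \le C(q/k)^{1/4}$.

Proof: First let $k \ge 400$, and put $U=((R^2-r^2)/k)^{1/2}$. By (1), $\mathbb E(R-r) \le 2e\sqrt k$ and $\mathbb E(R+r) \le 4e\sqrt q$. The Cauchy–Schwarz inequality gives

$$\mathbb E\,U \le \sqrt8\,(q/k)^{1/4}e. \tag{2}$$

For a bound in the other direction, condition on $\Gamma\nu^T$ and call its length $t$. With probability at least $1/2$ we have $t^2 \ge k/2$, and we suppose this is so. A rotation of $R^k$ leaves $R$ and $r$ unchanged. After such a rotation the rows of $\Gamma$ are

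$$g_1+t\nu,\quad g_2,\quad \dots,\quad g_k,$$

where the $g_l$ are independent standard Gaussians in $\nu^\perp$.

By exchangeability, $h(g_1)$ is smaller than all the other $h(g_l)$ with probability at most $1/k$. So with probability at least $1/400$, the conclusion of Lemma 4.1 holds for $g_1$ and also $\min_{l \ge 2}h(g_l) \le h(g_1)$. This event is invariant under $g_1 \to -g_1$, which exchanges $h(g_1+t\nu)$ and $h(g_1-t\nu)$. On at least half of it, therefore,

$$R \ge h(g_1)+D, \qquad r \le h(g_1), \qquad R^2-r^2 \ge c\,t^2e^2.$$

Thus $\mathbb P(U \ge c_0e) \ge 1/1600$ for an absolute constant $c_0>0$.

Now make 3200 independent runs and return the largest value of $U/c_0$. This is less than $e$ with probability at most $\exp(-2)<1/6$. By (2) and Markov's inequality, it exceeds $C(q/k)^{1/4}e$ with probability at most $1/6$. Dividing the budget among the runs proves the theorem when $k$ exceeds an absolute constant. Theorem 3.3 covers the remaining $k$.

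QED.

**Theorem 4.3** For $1 \le k \le q$ we have $F_2(q,k) \ge c(q/k)^{1/4}$.

Proof: Let $J_0$ be a $q \times q$ Gaussian matrix and let $J_1=J_0+\mu n\xi$. Here $n$ is a uniform unit column, $\xi$ is a row of uniform signs, and all three are independent. Since $\mathbb E\|J_0\| \le 2\sqrt q$, with probability at least $0.98$ we have

$$e_2(J_0) \le 100q, \qquad e_2(J_1) \ge \mu q-100q.$$

Fix the procedure's random choices. We may assume that it uses $k$ orthonormal seeds. Both laws are invariant under orthogonal maps acting on the left. Given the answers so far, they remain invariant under those maps which fix the earlier seeds. By induction, the answers have the law of the first $k$ rows.

Let $v$ consist of the first $k$ entries of $n$. Condition on $\|v\|^2 \le 50k/q$, which has probability at least $0.98$ and leaves the direction of $v$ uniform. Let $\Lambda$ be the resulting likelihood ratio of the answers for $J_1$ to those for $J_0$. Write $\mathbb E_0$ for expectation under $J_0$, use primes for independent copies, and let $\phi$ be the angle between $v$ and $v'$. Then

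$$\mathbb E_0\Lambda^2=\mathbb E\exp\left(\mu^2\langle v,v'\rangle\langle\xi,\xi'\rangle\right) \le \mathbb E\exp\left(\tfrac12q\mu^4\langle v,v'\rangle^2\right) \le \mathbb E\exp(\beta k\cos^2\phi),$$

where $\beta=1250\mu^4k/q$. The even moments of $\sqrt k\cos\phi$ are at most those of a standard normal variable, so the last expression is at most $(1-2\beta)^{-1/2}$.

Choose $\mu=c(q/k)^{1/4}$ so that $\beta=1/100$. Allowing for the conditioning, the two laws of the answers are then within $0.08$ in total variation.

A procedure with factor $F$ returns $\hat e \le 100qF$ on $J_0$ with probability above $0.64$. It therefore does so on $J_1$ with probability above $0.56$. It also returns $\hat e \ge \mu q-100q$ on $J_1$ with probability above $0.64$. These events intersect, so $\mu \le 100(F+1) \le 200F$.

QED.

**5. The Maximum Norm.** Here $e_\infty(J)$ is the largest absolute row sum. For the upper bound we apply Algorithm 3.2 to blocks of rows. The familiar device of successive halving avoids a logarithmic loss.

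**Theorem 5.1** For $5 \le k \le q$ we have $F_\infty(q,k) \le C(q/k)^{3/4}$.

Proof: Let $n \le q$ be a power of two, and divide the rows into $n$ blocks of size at most $m=\lceil q/n\rceil$. On each block $e_\infty \le e_2 \le \sqrt m\,e_\infty$. Five sweeps with seeds supported in the block thus bound its $e_\infty$ within the factor $F=120m^{3/4}$, with probability at least $2/3$.

In round $t=1,2,\dots$, estimate every surviving block by the median of $O(t)$ fresh runs, so that each estimate fails with probability at most $\beta_t=2^{-t}/10$. Discard the half of the blocks with the smaller estimates. When one block remains, estimate it in a last round and discard it. Return the largest estimate which any block had when it was discarded. The number of sweeps is $O(\sum_t t\,2^{-t}n)=O(n)$.

The result is too small only if some estimate fails for a fixed block containing a largest row. This has probability at most $\sum_t\beta_t$. It exceeds $Fe_\infty(J)$ only if at least half of the estimates fail in some round. By Markov's inequality this has probability at most $2\sum_t\beta_t$. The total is at most $0.3$.

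Take $n$ of order $k$. If $k$ is too small to allow $n=1$, apply Algorithm 3.2 once to the whole matrix.

QED.

For the lower bound we hide one row of many small entries in a nearly sparse matrix. Rotational invariance is no longer available. Moreover, a procedure which located the large entries of a single column could avoid them and expose the hidden row. We must show that adaptive seeds cannot achieve this.

Put

$$L=\log q, \qquad \ell=\frac1{64L}, \qquad \rho=\frac{200kL}{q\ell}, \qquad N=\lceil L/\rho\rceil.$$

Suppose that $q \ge 2$ and $\rho \le 1/2$. Then $q>10^4$, $N \le q$ and $\log(1/\rho) \le L$. Let the variances $V_{bi}$ be independent, equal to $1$ with probability $\rho$ and to $\rho^2$ otherwise. Given $V$, let $J_0$ have independent centred normal entries with these variances.

Fix a deterministic procedure, whose $k$ seeds we may take to be linearly independent. Let $Z_t$ be the matrix of its first $t$ seeds, and let $z_{bt}$ be column $b$ of $Z_t$. Put

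$$\Sigma_{it}=\sum_b V_{bi}\,z_{bt}z_{bt}^T.$$

**Lemma 5.2** Run the procedure on $J_0$, and let $a$ be an independent uniform row index. With probability at least $0.98$,

$$z_{ak}^T\,\Sigma_{ik}^{-1}\,z_{ak} \le 4\ell \quad \text{for all } i. \tag{3}$$

Proof: We first construct sets $\emptyset=H_0 \subseteq H_1 \subseteq \dots \subseteq H_k$ of rows on which the seeds have concentrated. For a set $H$ write

$$M_t(H)=\rho^2\sum_{b\in H}z_{bt}z_{bt}^T+\rho\sum_{b\notin H}z_{bt}z_{bt}^T.$$

Start from $H=H_{t-1}$. While some $b \notin H$ has $z_{bt}^TM_t(H)^{-1}z_{bt}>\ell$, add the least such $b$ to $H$. Call the final set $H_t$, and put $M_t=M_t(H_t)$. Both are determined by the first $t-1$ answers.

Consider the quantity

$$\Psi=\log\det(\rho Z_tZ_t^T)-\log\det M_t(H),$$

which starts at zero and never exceeds $k\log(1/\rho) \le kL$. A new seed multiplies each determinant by the squared distance of that seed from the span of the earlier ones, in the corresponding diagonal metric. The first metric dominates the second, so $\Psi$ does not decrease. Adding a row to $H$ multiplies $\det M_t(H)$ by at most $1-(\rho-\rho^2)\ell$, so it increases $\Psi$ by at least $\rho\ell/2$. Hence

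$$|H_k| \le \frac{2kL}{\rho\ell}=\frac q{100}.$$

Let $\mathcal E_{it}$ be the event $\Sigma_{it} \succeq M_t/4$, with $\mathcal E_{i0}$ certain. We next show that $\mathcal E_{it}$ is very likely given $\mathcal E_{i,t-1}$.

Condition on the first $t-1$ answers, and let $x_i \in R^{t-1}$ be their entries in column $i$. Each seed is a function of earlier answers. The likelihood of $V$ is therefore the product over $i$ of the centred normal densities with covariance $\Sigma_{i,t-1}$, evaluated at $x_i$. Condition also on $\mathcal E_{i,t-1}$. With the answers fixed, this event is preserved when any $V_{bi}$ is raised.

Take $b \notin H_{t-1}$ and fix all variances except $V_{bi}$. If the value $\rho^2$ violates $\mathcal E_{i,t-1}$, then $V_{bi}=1$. Otherwise, raising $V_{bi}$ from $\rho^2$ to $1$ multiplies $\det\Sigma_{i,t-1}$ by at most $1+4\ell$, and does not increase $x_i^T\Sigma_{i,t-1}^{-1}x_i$. It therefore multiplies the likelihood by at least $1/2$. In both cases $V_{bi}=1$ has conditional probability at least $\rho/2$.

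Revealing these variances one at a time, we can couple them with independent Bernoulli variables $\chi_b$ of mean $\rho/2$, so that $V_{bi} \ge \chi_b$ for $b \notin H_t$. Then

$$\Sigma_{it} \succeq \rho^2\sum_{b\in H_t}z_{bt}z_{bt}^T+\sum_{b\notin H_t}\chi_b\,z_{bt}z_{bt}^T.$$

Multiply on both sides by $M_t^{-1/2}$. The right hand side then has mean at least $I/2$, and each random summand has norm at most $\ell$. The constant part can be split into summands of this size too.

We use the matrix Chernoff bound [17]. It concerns a sum of independent positive semidefinite $t \times t$ matrices of norm at most $\ell$, whose mean has least eigenvalue $m$. It states that the least eigenvalue of the sum is at most $m/2$ with probability at most $t\exp(-m/(8\ell))$. Here $m \ge 1/2$, so $\mathcal E_{it}$ fails with conditional probability at most $kq^{-4}$.

Summing over $i$ and $t$, all the $\mathcal E_{ik}$ hold except with probability $Nk^2q^{-4} \le 1/q$. When they hold and $a \notin H_k$, we have (3).

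QED.

Now put

$$\lambda=\frac1{10\sqrt N}, \qquad \mu^2=\frac{\lambda}{4\ell}.$$

Obtain $J_1$ from $J_0$ by adding $\mu\xi$ to row $a$, where $\xi$ is an independent row of uniform signs. Write $\mathbb P_0,\mathbb P_1$ for probabilities when the procedure is run on $J_0,J_1$.

**Lemma 5.3** Every event $\mathcal A$ determined by the answers satisfies $\mathbb P_1(\mathcal A) \ge \mathbb P_0(\mathcal A)-0.1$.

Proof: Fix $V$ and $a$. For each column $i$, orthonormalize the seeds in order, using the diagonal metric with entries $V_{bi}$. Let $y_{it}$ be the product of the $t$-th resulting row with column $i$, and let $\gamma_{it}$ be $\mu$ times entry $a$ of that row. Then $\gamma_{it}$ is determined by the first $t-1$ answers, and

$$\sum_t\gamma_{it}^2=\mu^2\,z_{ak}^T\Sigma_{ik}^{-1}z_{ak}.$$

Under $\mathbb P_0$, given the earlier answers, the $y_{it}$ for $i=1,\dots,N$ are independent standard normal variables. Under $\mathbb P_1$, given also $\xi$, their means become $\gamma_{it}\xi_i$. Averaging over $\xi$ gives the likelihood ratio

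$$\Lambda=\prod_i\cosh\Big(\sum_t\gamma_{it}y_{it}\Big)\exp\Big(-\tfrac12\sum_t\gamma_{it}^2\Big).$$

For each $i$, replace $\gamma_{it}$ by zero from the first step at which the running sum of squares would exceed $\lambda$. Let $\Lambda'$ be the resulting product. Then $\Lambda'=\Lambda$ on the event (3).

Append one more step, with fresh standard normal variables and with coefficients which bring every sum of squares up to exactly $\lambda$. Call the new product $\Lambda''$. Its conditional mean given the real answers is $\Lambda'$.

Let $Y_i$ be the completed sum $\sum_t\gamma_{it}y_{it}$. Successive conditioning gives

$$\mathbb E_0\exp\Big(\sum_i\theta_iY_i-\tfrac\lambda2\sum_i\theta_i^2\Big)=1$$

for all real $\theta_i$. So the $Y_i$ are independent centred normal variables of variance $\lambda$. Hence $\mathbb E_0\Lambda'=1$ and

$$\mathbb E_0(\Lambda')^2 \le \mathbb E_0(\Lambda'')^2=(\cosh\lambda)^N \le \exp(1/200).$$

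It follows that $\mathbb E_0|\Lambda'-1|<0.08$. Now average over $V$ and $a$, and let $\mathcal G$ be the event (3). By Lemma 5.2,

$$\mathbb P_1(\mathcal A) \ge \mathbb E_0[\Lambda'\,\mathbf 1_{\mathcal A\cap\mathcal G}] \ge \mathbb P_0(\mathcal A)-0.02-0.08.$$

QED.

**Theorem 5.4** For $q \ge 2$, $1 \le k \le q$ and $2 \le p \le \infty$,

$$F_p(q,k) \ge c\,q^{-1/p}\left(\frac q{k\log^2q}\right)^{3/4}.$$

Proof: If $\rho>1/2$, then the right side is at most 1 for a suitable $c$. Otherwise use the matrices above.

A standard normal $g$ has $\mathbb E\exp|g|<3$, and so $\mathbb E\exp(\rho|g|) \le 1+2\rho$ by convexity. Each entry $x$ of $J_0$ thus satisfies $\mathbb E\exp|x| \le 1+4\rho$. Since $\rho N \le 2L$, a given absolute row sum exceeds $10L$ with probability at most $q^{-2}$. Except with probability $1/q$, therefore,

$$e_p(J_0) \le 10Lq^{1/p}, \qquad e_p(J_1) \ge \mu N-10L.$$

Consider a procedure with factor $F$, and apply Lemma 5.3 for each value of its random choices. On $J_1$ it returns $\hat e \le 10Lq^{1/p}F$ with probability above $1/2$. It also returns $\hat e \ge \mu N-10L$ with probability above $1/2$. Consequently

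$$q^{1/p}F \ \ge\ \frac{\mu N}{20L} \ \ge\ \frac{N^{3/4}}{20\sqrt L} \ \ge\ \frac{\rho^{-3/4}}{20},$$

and $\rho=12800\,kL^2/q$.

QED.

Since $e_p \le e_2 \le q^{1/2-1/p}e_p$, Theorem 3.3 gives $F_p(q,5) \le 120\,q^{3/4-1/p}$. For every $p \ge 2$, Theorem 5.4 shows that no polylogarithmic number of reverse sweeps improves this exponent.

**6. Adding Tangent Sweeps.** For the maximum norm, tangent sweeps are already known to remove the difficulty [11]. If $s$ has independent standard Cauchy entries, then each component of $Js$ is Cauchy with scale equal to the absolute row sum. Medians of the moduli over $O(\log q)$ sweeps give every row sum within a constant factor.

For the Euclidean norm we improve the weights of Lemma 3.1(c) repeatedly. Fast semidefinite solvers such as [1] use related reweighting ideas, and our final random test is that of [6]. Multiplying a row vector by a matrix $\sum_i j_ij_i^T/w_i$ costs one sweep of each kind.

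**Algorithm 6.1** Choose an integer $m \ge 1$, and set $P_0=I$ and $w_{0i}=0$. Perform Steps 1 and 2 for $t=1,\dots,m$.

Step 1. Draw a fresh $3 \times q$ Gaussian matrix $\Gamma_t$. Compute $X_t=\Gamma_tP_{t-1}$ and $X_tJ$.

Step 2. Compute the positive weights given by

$$w_{ti}^2=w_{t-1,i}^2+\|X_tj_i\|^2/\|X_t\|_F^2.$$

These define $S_t=\sum_i j_ij_i^T/w_{ti}$ and $P_t=P_{t-1}S_t$, neither of which is formed explicitly.

Step 3. Draw a Gaussian row $g$, put $W=\sum_i w_{mi}$, and return $\hat e=W^{1/2}\,(10\|gP_m\|)^{1/(2m)}$.

**Theorem 6.2** Algorithm 6.1 uses $3m^2+2m$ sweeps, and with probability at least $0.8$,

$$e \ \le\ \hat e \ \le\ 1.65\,m^{1/4}(10^4q)^{1/(4m)}\,e.$$

For $m=\lceil\log q\rceil$ and $q \ge 2$, the factor is $O((\log q)^{1/4})$.

Proof: Round $t$ uses $6(t-1)+3$ sweeps and Step 3 uses $2m$, which gives the count.

The weights increase, so $S_1 \succeq \dots \succeq S_m \succeq 0$. Multiplying a vector by a positive semidefinite matrix does not decrease its Rayleigh quotient for that matrix. Start with a leading eigenvector of $S_m$, and apply $S_m,S_{m-1},\dots,S_1$ in turn. Each Rayleigh quotient encountered is at least $\|S_m\|$, and hence so is each growth factor. Thus $\|P_m\| \ge \|S_m\|^m$. The same argument shows that no $P_t$ vanishes.

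Except with probability $0.1$ we have $10\|gP_m\| \ge \|P_m\|$. In that case $\hat e^2 \ge W\|S_m\| \ge e^2$ by Lemma 3.1(c).

For the upper bound, stack the matrices $X_t/\|X_t\|_F$ and apply Lemma 3.1(a). This gives $W \le \sqrt{\pi m/2}\;e$. Next write

$$P_t=\|X_t\|_F\sum_i a_ij_i^T, \qquad a_i=\frac{P_{t-1}j_i}{w_{ti}\|X_t\|_F}.$$

Either $a_i=0$ or $\|a_i\| \le \|P_{t-1}j_i\|/\|\Gamma_tP_{t-1}j_i\|$. Given the earlier rounds, we therefore have $\mathbb E\|a_i\|^2 \le 1$ as in Theorem 3.3, and also $\mathbb E\|X_t\|_F^2=3\|P_{t-1}\|_F^2$. By Lemma 3.1(b) and the Cauchy–Schwarz inequality, the conditional mean of $\|P_t\|_F$ is at most $\sqrt{3\pi/2}\;e\,\|P_{t-1}\|_F$. Hence

$$\mathbb E\|gP_m\| \le \sqrt q\,\left(\sqrt{3\pi/2}\;e\right)^m.$$

By Markov's inequality, except with probability $0.1$ we have

$$\hat e^2 \le (\sqrt3\,\pi/2)\,\sqrt m\,(100\sqrt q)^{1/m}e^2.$$

QED.

**7. Conclusion.** We have determined how far the residual estimate of [4] can be improved using adjoint values alone. With $5 \le k \le q$ reverse sweeps, the best overestimation factor has order $(q/k)^{1/4}$ in the Euclidean norm, and order $(q/k)^{3/4}$ up to logarithms in the maximum norm. A constant Euclidean factor thus needs a fixed fraction of the $q$ sweeps which would recover all of $J$. The gradient algorithm of [4] is unaffected, since the obstruction concerns normwise bounds on the error.

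Our results are for the first order error model, and the lower bounds do not cover methods which inspect the graph in other ways. We have not optimized the constants. Apart from the sweeps, Algorithm 3.2 needs only $O(N+q)$ operations, but we do not give a polynomial time method for evaluating the radii in Theorem 4.2 when $k$ is large. We also leave open the Euclidean order for two to four sweeps, the logarithmic gap in section 5, and the best trade-off when both kinds of sweep are allowed.
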